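# Convergence of Gradient Flow for Infinitely Deep Residual Networks on the Population Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for the training of infinitely deep residual networks rely on a Polyak–Łojasiewicz inequality. Its constant tends to zero as the number of samples grows, and for a continuous data distribution the inequality is false. It has therefore remained open whether gradient flow drives the unregularized population risk to its minimum, even when it starts next to a minimizer.

We answer this question for networks whose layers are linear in their own weights. With Sobolev layers of order $s$ on the torus, a smooth data density, a target of smoothness $\alpha\ge 2s+2$ and a small initial risk, the weights converge to a global minimizer and the risk decays at the sharp rate $t^{-\alpha/s}$. From the same initial weights, training on $N$ noisy samples with early stopping attains the minimax rate $N^{-2\alpha/(2\alpha+d)}$. Both bounds also hold uniformly for all large finite depths. If every layer has a linear branch and a universal branch that sees the input, no smallness is needed: the risk converges to the Bayes risk for every data distribution and every initialization.

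## 1 Introduction

Very deep residual networks are commonly modeled by neural ODEs [5]. The output $f_v$ is the time one flow of a trainable vector field $v_\ell$, indexed by a depth variable $\ell\in[0,1]$. The loss is non-convex in $v$, even if each layer is linear in its own weights. The available proofs that training drives it to zero establish a Polyak–Łojasiewicz (PL) inequality

$$\|\nabla L_N(v)\|^2\ge\lambda_N L_N(v) \tag{1}$$

for the loss on $N$ samples. They conclude that gradient flow converges if the initial loss is small compared with $\lambda_N$. This constant comes from the smallest eigenvalue of a normalized kernel matrix and is at most of order $1/N$. Thus the guaranteed basin of attraction shrinks as data are added.

For the *population risk* of a continuous distribution, the tangent kernel is a compact operator and (1) has no counterpart. The error can then decay only slowly, so that the weights have an infinite amount of time to leave any given neighborhood. Moreover, the flow map loses a derivative. In order to control the tangent kernel, one has to bound the weights in a stronger norm than the one that defines the gradient flow.

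This paper proves three convergence results that do not use (1).

- Theorem 2.1 shows that a small initial population risk implies convergence to a global minimizer, and it determines the worst case rate.
- Theorem 2.3 shows that the same initial weights, chosen independently of $N$, lead to statistically optimal estimators.
- Theorem 2.5 is global. For networks that feed the input into every layer, it gives convergence to the Bayes risk however far the weights move.

The first two results are local, as are the results based on (1). The third has only a logarithmic rate, and we do not know whether this rate is sharp. Layers with trained inner weights are not covered.

Section 2 states the results and outlines the arguments. Sections 3 to 6 give the proofs, and Section 7 collects Sobolev estimates for flows.

**Literature Review**

- *Finite data:* The closest work is [2], which analyzes neural ODEs with layers in a reproducing kernel Hilbert space (RKHS) by a local version of (1). This approach is extended to mean-field layers in [3] and to transformers in [1]. A PL inequality for residual networks whose width grows with $N$ is proven in [14].

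- *Conditional and regularized results:* The papers [9, 13] show that a limit of mean-field training is optimal, assuming that it exists and meets further conditions. With a penalty on the weights, [12] proves convergence to a critical point. With an entropic penalty, [8] proves a local PL inequality for generic data distributions. We use no penalty and do not assume convergence.

- *Convergence without a spectral gap:* Gentile and Welper [10] track the loss together with a smoothness norm of the residual and replace the spectral gap by an interpolation inequality. We use this technique in Section 3. Their bounds, and those for fully connected deep networks in [20], end at an error floor that depends on the width. A related combination of interpolation and higher order energy estimates gives local convergence for Wasserstein gradient flows of kernel discrepancies [6]. The lazy training theorems of [7] hold for all times if the linearized model is surjective or of constant finite rank. The classical analysis of nonlinear ill-posed problems [11] assumes a tangential cone condition, which we do not need.

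- *Early stopping and skip connections:* Optimal rates for early stopping in linear kernel models are well known, see e.g. [16], and Section 5 uses standard sampling estimates from that area. Networks that feed the input into every layer appear in [15] as data-controlled neural ODEs. The idea of testing the gradient of a residual network in the direction of a linear predictor, used in Section 6, appears in the landscape analysis [17].

## 2 Problem Setup and Main Results

### 2.1 Notations

Functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with periodic functions on $\mathbb R^d$. The Sobolev space $H^a$ has the norm $\|u\|_a^2=\sum_{k}(1+4\pi^2|k|^2)^a|\hat u_k|^2$. Hölder's inequality gives

$$\|u\|_{(1-\theta)a+\theta b}\le\|u\|_a^{1-\theta}\|u\|_b^{\theta},\qquad 0\le\theta\le1. \tag{2}$$

We fix a smooth positive probability density $\rho$ on $\mathbb T^d$, a number $R\ge1$, and integers

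$$s>\tfrac d2+2,\qquad \alpha\ge 2s+2 .$$

Unless stated otherwise, the positive constants $c$, $C$ and those hidden in $\lesssim$, $\gtrsim$, $\sim$ depend only on $d,s,\alpha,\rho,R$. A dot denotes the derivative in the training time $t$.

### 2.2 Residual Network

**The Neural Network.** Let $\Theta^a=L^2([0,1];H^a(\mathbb T^d;\mathbb R^d))$, with norm $[v]_a^2=\int_0^1\|v_\ell\|_a^2\,d\ell$. For weights $v\in\Theta^s$, the network is

$$\partial_\ell\varphi_\ell=v_\ell\circ\varphi_\ell,\qquad \varphi_0=\mathrm{id},\qquad f_v:=\varphi_1:\mathbb R^d\to\mathbb R^d. \tag{3}$$

The space $H^s$ is the RKHS of a periodic Matérn kernel. Thus every layer is an infinitely wide Fourier feature network with trained outer weights, as in [2].

**Loss Function.** For a target $g$ with $g-\mathrm{id}$ periodic, we define the residual and the population risk by

$$r=f_v-g,\qquad L(v)=\frac12\int_{\mathbb T^d}|r|^2\rho\,dx .$$

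**Gradient Flow.** The weights are trained by

$$\dot v=-\nabla L(v), \tag{4}$$

with the gradient taken in $\Theta^s$. By Lemma 7.3, the gradient is Lipschitz on bounded sets. Since $[v(t)-v(0)]_s^2\le tL(v(0))$, there is a unique solution for all $t\ge0$.

**Main Result.** We call $(v(0),g)$ *$\delta$-admissible* if

$$[v(0)]_{\alpha+s+1}\le R,\qquad \|f_{v(0)}-g\|_\alpha\le R,\qquad L(v(0))\le\delta .$$

Since $R$ is arbitrary, neither the network nor the target has to be close to the identity.

**Theorem 2.1.** *There is a $\delta>0$ such that for every $\delta$-admissible pair and all $t\ge 0$, the gradient flow (4) satisfies $[v(t)]_{\alpha-1}\le R+1$ and*

$$\|r(t)\|_a\lesssim(1+t)^{-\frac{\alpha-a}{2s}},\qquad 0\le a\le\alpha. \tag{5}$$

*In particular, $L(v(t))\lesssim(1+t)^{-\alpha/s}$. The weights converge in $\Theta^{\alpha-1}$ to a limit $v_\infty$ with $f_{v_\infty}=g$.*

*The rate is sharp: for every $v(0)$ with $[v(0)]_{\alpha+s+1}\le R$ and every sufficiently large $t$, there is a $\delta$-admissible target with $L(v(t))\gtrsim t^{-\alpha/s}$.*

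Some restriction on the target is necessary, because for $d=1$ every $f_v$ is increasing. An output scaling as in [7] removes it. The required scale is finite and does not depend on the accuracy or on the training time.

**Corollary 2.2.** *There is a $\Gamma_0$ with the following property. Let $h\in H^\alpha$ be arbitrary and $\Gamma>\Gamma_0\|h\|_\alpha$. Train $F_v=\Gamma(f_v-\mathrm{id})$ from $v(0)=0$ by gradient flow on $\frac{1}{2\Gamma^2}\int|F_v-h|^2\rho\,dx$. Then $\|F_{v(t)}-h\|_0\lesssim\Gamma(1+t)^{-\alpha/(2s)}$.*

*Proof.* Apply Theorem 2.1 with $R=1$ and $g=\mathrm{id}+h/\Gamma$. ∎

**Finite Samples.** Let $(X_i,Y_i)$, $i=1,\dots,N$, be i.i.d., where $X_i\in[0,1)^d$ has density $\rho$ and

$$Y_i=g(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i|X_i]=0,\qquad \mathbb E|\varepsilon_i|^2\le R.$$

Let $u(t)$ be the gradient flow in $\Theta^s$ of $L_N(u)=\frac1{2N}\sum_i|f_u(X_i)-Y_i|^2$, started at $u(0)=v(0)$.

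**Theorem 2.3.** *Let $(v(0),g)$ be $\delta$-admissible with $\delta$ from Theorem 2.1, and let $T=N^{2s/(2\alpha+d)}$. For every $\eta\in(0,1)$ there are $C_\eta$ and $N_\eta$ such that for $N\ge N_\eta$, with probability at least $1-\eta$,*

$$L(u(T))\le C_\eta N^{-\frac{2\alpha}{2\alpha+d}} .$$

The admissible targets contain an $H^\alpha$ ball around $f_{v(0)}$. Hence, for Gaussian noise, no estimator achieves a better rate [18].

**Finite Depth.** The network with $n$ layers is $\varphi_{j+1}=\varphi_j+\frac1n v_j\circ\varphi_j$, $f_v=\varphi_n$, with norms $[v]_a^2=\frac1n\sum_{j=0}^{n-1}\|v_j\|_a^2$.

**Corollary 2.4.** *There is an $n_0$ such that Theorems 2.1 and 2.3 hold for all depths $n\ge n_0$, with constants independent of $n$.*

### 2.3 Residual Network with Input Injection

Now let $(X,Y)$ have an arbitrary distribution. With a bounded measurable embedding $\iota$ into $\mathbb R^k$, consider

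$$\partial_\ell z_\ell=v_\ell(X,z_\ell),\qquad z_0=\iota(X),\qquad v\in L^2([0,1];V). \tag{6}$$

Here $V$ is a separable Hilbert space. Its elements $w$ linearly parametrize vector fields $w(x,z)$ that are measurable in $x$ and $C^2$ in $z$. We assume that $V$ contains the field $(x,z)\mapsto z$, and that for all $w,x,z$

$$|w-(D_zw)z|+|D_zw|+|D_z^2w|\le C_V\|w\|_V. \tag{7}$$

Let $V_0\subset V$ consist of the fields that do not depend on $z$. A typical example, for bounded inputs, is

$$w(x,z)=W\sigma(Uz+U'x+b)+Az+h(x).$$

The trained weights are $W$, $A$ and $h$, where $h$ belongs to an RKHS with a bounded kernel. Condition (7) holds for tanh, softplus and GELU, because $\sigma'$, $\sigma''$ and $\sigma(y)-y\sigma'(y)$ are bounded.

Let the loss $\psi(\cdot,y)\ge0$ be convex with a $\beta$-Lipschitz gradient, and let $\mathbb E\psi(0,Y)<\infty$. This includes the square loss and the cross entropy after any fixed linear readout. Set $\mathcal R(h)=\mathbb E\psi(h(X),Y)$ and $L(v)=\mathbb E\psi(z_1,Y)$.

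**Theorem 2.5.** *For every initialization $v(0)\in L^2([0,1];V)$ and every $h\in V_0$, the gradient flow of $L$ satisfies*

$$L(v(t))\le\mathcal R(h)+\frac{C}{\log t},\qquad t\ge2,$$

*where $C$ depends only on upper bounds for $C_V$, $\beta$, $\|z\|_V$, $\|h\|_V$, $\|v(0)\|$ and $L(v(0))$. If $V_0$ is dense in the square integrable functions of $X$, then $L(v(t))$ converges to the Bayes risk, the infimum of $\mathcal R$ over all measurable functions.*

Empirical distributions are included, and neither the number of samples nor their separation enters the constant.

### 2.4 Abstract Result

The upper bounds in Theorem 2.1 use only three differential inequalities, which we isolate here.

**Theorem 2.6.** *Let $v:[0,t^*)\to\Theta^{\alpha+s+1}$ and $r:[0,t^*)\to H^\alpha$ be locally Lipschitz, with $[v(0)]_{\alpha+s+1}\le R$ and $\|r(0)\|_\alpha\le R$. Let $L\sim\|r\|_0^2$ and $S\sim\|r\|_\alpha^2$ be locally Lipschitz functions of $t$. Assume that the following hold at almost every $t$ with $[v(t)]_{\alpha-1}\le R+1$.*

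1. *Weight motion: $[\dot v]_{a+2s}\lesssim\|r\|_a$ for $a\in\{\alpha-2s-1,\ \alpha-s+1\}$.*
2. *Coercivity: $\dot L\le-c\|r\|_{-s}^2$.*
3. *Smoothness growth: $\dot S\lesssim(1+[v]_{\alpha+s+1})^2\|r\|_0^2+\|r\|_{\alpha-s-1}^2$.*

*Then there is a $\delta>0$, depending only on the constants in these assumptions, such that $L(0)\le\delta$ implies (5) and $[v(t)]_{\alpha-1}\le R+1$ on $[0,t^*)$.*

### 2.5 Overview of the Proofs

**Three Norms.** The gradient controls only the weak norm $\|r\|_{-s}$. As long as $\|r\|_\alpha$ is bounded, interpolation turns this into polynomial decay of the loss. A bound for $\|r\|_\alpha$ requires $\alpha+s+1$ derivatives of the weights, which is more than the target has. We therefore let this top norm grow. It grows at most like $t^{(s+1)/(2s)}$, and it enters the estimate only linearly and multiplied by $\|r\|_0\lesssim t^{-\alpha/(2s)}$. The product is square integrable, so no error floor appears.

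**Ellipticity.** The tangent kernel contains compositions with the flow, which are not small perturbations in operator norm. However, the inverse of each layer's contribution is an elliptic differential operator in the input variable. An energy estimate for this operator gives the smoothness growth.

**Samples.** The empirical gradient is built from point masses and is too rough for this argument. Instead, we compare the empirical flow with the smooth population flow and linearize only along the latter.

**The Last Layers.** At depth $n$, training the last layer is a convex problem, but this layer carries only a fraction $1/n$ of the metric. At infinite depth, we show that the layers within distance of order $\|v\|^{-2}$ from the output act like a last layer. Since $\|v(t)\|^2\lesssim1+t$, their total weight is not integrable in time, and this forces convergence.

## 3 Proof of Theorem 2.6

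Let $\delta\le1$ and $t_0=\delta^{-s/\alpha}\ge1$. Let $[0,t_1)$ be the largest initial interval of $[0,t^*)$ on which

$$[v(t)]_{\alpha-1}\le R+1,\qquad S(t)\le S(0)+1. \tag{8}$$

On this interval we have $\|r\|_\alpha\lesssim1$. Hence (2) gives $\|r\|_0\lesssim\|r\|_{-s}^{\alpha/(\alpha+s)}$, and coercivity yields $\dot L\le-cL^{1+s/\alpha}$. Integrating with $L(0)\le t_0^{-\alpha/s}$, we get $L(t)\lesssim(t_0+t)^{-\alpha/s}$. Another application of (2) shows that

$$\|r(t)\|_a\lesssim(t_0+t)^{-\frac{\alpha-a}{2s}},\qquad0\le a\le\alpha. \tag{9}$$

We insert (9) into the two bounds for the weight motion:

$$[v(t)-v(0)]_{\alpha-1}\lesssim\int_0^t(t_0+\tau)^{-1-\frac1{2s}}\,d\tau\lesssim t_0^{-\frac1{2s}}, \tag{10}$$

$$1+[v(t)]_{\alpha+s+1}\lesssim1+\int_0^t(t_0+\tau)^{-\frac{s-1}{2s}}\,d\tau\lesssim(t_0+t)^{\frac{s+1}{2s}} .$$

With $\alpha\ge2s+2$, the third assumption now gives

$$\dot S\lesssim(t_0+t)^{\frac{s+1-\alpha}{s}}+(t_0+t)^{-\frac{s+1}{s}}\lesssim(t_0+t)^{-1-\frac1s},$$

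so that $S(t)\le S(0)+Ct_0^{-1/s}$.

No constant depends on $\delta$ or $t_1$. For small $\delta$, we therefore have $[v]_{\alpha-1}\le R+\frac12$ and $S\le S(0)+\frac12$ on $[0,t_1)$. By continuity, $t_1=t^*$, and (9) implies (5). ∎

## 4 Proof of Theorem 2.1

Let $t^*\le\infty$ be the first time at which $[v(t)]_s=R+2$. We verify the assumptions of Theorem 2.6 on $[0,t^*)$ in the following steps.

1. Section 4.1 computes the gradient and shows that the solution is regular.
2. Section 4.2 proves the bounds for weight motion and coercivity.
3. Section 4.3 bounds the growth of the smoothness norm.
4. Section 4.4 concludes and proves the lower bound.

### 4.1 The Gradient

By Lemma 7.3, the derivative of the network is

$$(Df_v)w=\int_0^1A_\ell w_\ell\,d\ell,\qquad A_\ell\zeta:=M_\ell\,(\zeta\circ\varphi_\ell),\qquad M_\ell:=D\varphi_1(D\varphi_\ell)^{-1}. \tag{11}$$

Let $A_\ell^*$ be the adjoint in $H^0$, and set

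$$b_\ell:=(1-\Delta)^{-s}A_\ell^*(\rho r),\qquad \xi_\ell:=A_\ell b_\ell .$$

Then $b=\nabla L(v)$, and therefore

$$\dot v_\ell=-b_\ell,\qquad \dot r=-\int_0^1\xi_\ell\,d\ell,\qquad \dot L=-[b]_s^2. \tag{12}$$

**Lemma 4.1.** *On $[0,t^*)$, the curve $v$ is locally Lipschitz in $\Theta^{\alpha+s+1}$ and $r$ is locally Lipschitz in $H^\alpha$. Moreover, $\xi_\ell\in H^{\alpha+s}$.*

*Proof.* By admissibility and Lemma 7.2, we have $g-\mathrm{id}\in H^\alpha$. Fix a compact time interval, and suppose that $v$ is bounded there in $\Theta^k$ for an integer $s\le k\le\alpha+s$. This is true for $k=s$.

By Lemma 7.2, $A_\ell^*(\rho r)$ is bounded in $H^{\min(k-1,\alpha)}$. The operator $(1-\Delta)^{-s}$ gains $2s$ derivatives, so $b_\ell$ is bounded in $H^{k+1}$ and $v$ is Lipschitz in $\Theta^{k+1}$. Induction gives the first claim and a bound for $b_\ell$ in $H^{\alpha+s+1}$.

Lemma 7.2 with $k=\alpha+s+1$ now bounds $\xi_\ell$ in $H^{\alpha+s}$. The claim for $r$ follows from (12). ∎

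### 4.2 Weight Motion and Coercivity

In this section and the next, we fix a time with $[v]_{\alpha-1}\le R+1$. By Lemma 7.2,

$$A_\ell,\ A_\ell^{-1},\ A_\ell^*\ \text{ have norm }\lesssim1\text{ on }H^a,\qquad0\le a\le\alpha-2. \tag{13}$$

For every $\zeta\in H^s$, the definitions of $b_\ell$ and $\xi_\ell$ give

$$\langle\rho r,\zeta\rangle_0=\langle b_\ell,A_\ell^{-1}\zeta\rangle_s=\langle A_\ell^{-1}\xi_\ell,A_\ell^{-1}\zeta\rangle_s. \tag{14}$$

**Lemma 4.2.** *We have $\|b_\ell\|_{a+2s}\lesssim\|r\|_a$ for $0\le a\le\alpha-2$, and $\|b_\ell\|_s\gtrsim\|r\|_{-s}$.*

*Proof.* The first bound follows from $\|b_\ell\|_{a+2s}=\|A_\ell^*(\rho r)\|_a$ and (13). For the second, apply (14) to $\zeta/\rho$. With (13), this gives $|\langle r,\zeta\rangle_0|\lesssim\|b_\ell\|_s\|\zeta\|_s$ for all $\zeta\in H^s$. ∎

### 4.3 Smoothness of the Residual

Define

$$S:=\frac12\sum_{|\nu|\le\alpha}\int|\partial^\nu r|^2\rho\,dx\sim\|r\|_\alpha^2,\qquad W:=1+[v]_{\alpha+s+1}.$$

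**Lemma 4.3.** *At almost every time with $[v]_{\alpha-1}\le R+1$, we have $\dot S\lesssim W^2\|r\|_0^2+\|r\|_{\alpha-s-1}^2$.*

*Proof.* We fix $\ell$ and omit it from $A$, $M$, $b$ and $\xi$.

*Step 1: The elliptic form.* Since $s$ is an integer, $\langle\cdot,\cdot\rangle_s$ is a positive combination of the products $\langle\partial^\gamma\cdot,\partial^\gamma\cdot\rangle_0$ with $|\gamma|\le s$. We insert $A^{-1}\zeta=(M^{-1}\zeta)\circ\varphi_\ell^{-1}$, apply the chain rule and change variables by $\varphi_\ell$. This yields

$$B(\zeta',\zeta):=\langle A^{-1}\zeta',A^{-1}\zeta\rangle_s=\sum_{|\gamma|,|\gamma'|\le s}\langle c_{\gamma\gamma'}\partial^{\gamma'}\zeta',\partial^{\gamma}\zeta\rangle_0 .$$

The matrices $c_{\gamma\gamma'}$ are polynomials in the derivatives of $\varphi_\ell$ and $\varphi_1$ of orders $1,\dots,s+1$ and in the reciprocals of their Jacobian determinants.

By Lemma 7.2, these determinants are bounded below. The same lemma bounds the derivatives by $C$ in $C^1$, because $H^{\alpha-1}\subset C^{s+2}$, and by $CW$ in $H^\alpha$. With the Moser estimate (26) and with (13), we obtain

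$$\|c_{\gamma\gamma'}\|_{C^1}\lesssim1,\qquad\|c_{\gamma\gamma'}\|_\alpha\lesssim W,\qquad B(\zeta,\zeta)\gtrsim\|\zeta\|_s^2. \tag{15}$$

*Step 2: Differentiation.* Identity (14) reads $B(\xi,\zeta)=\langle\rho r,\zeta\rangle_0$. For $|\nu|\le\alpha$ and smooth $\zeta$, we replace $\zeta$ by $\partial^\nu\zeta$ and integrate by parts:

$$\langle\partial^\nu(\rho r),\zeta\rangle_0=\sum_{\gamma,\gamma'}\langle\partial^\nu(c_{\gamma\gamma'}\partial^{\gamma'}\xi),\partial^\gamma\zeta\rangle_0 .$$

By Lemma 4.1 and density, we may choose $\zeta=\partial^\nu\xi\in H^s$. The right hand side is then $B(\partial^\nu\xi,\partial^\nu\xi)$ plus terms that contain the commutators of $\partial^\nu$ and $c_{\gamma\gamma'}$. By (25) and (15), these satisfy

$$\big\|\partial^\nu(c_{\gamma\gamma'}\partial^{\gamma'}\xi)-c_{\gamma\gamma'}\partial^{\nu+\gamma'}\xi\big\|_0\lesssim\|\xi\|_{\alpha+s-1}+W\|\xi\|_{C^s}.$$

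Since $2s\le\alpha-2$, the bound (13) and Lemma 4.2 give $\|\xi\|_{C^s}\lesssim\|\xi\|_{2s}\lesssim\|b\|_{2s}\lesssim\|r\|_0$. Summing over $\nu$, we find

$$\sum_{|\nu|\le\alpha}\langle\partial^\nu(\rho r),\partial^\nu\xi\rangle_0\ge c\|\xi\|_{\alpha+s}^2-C\|\xi\|_{\alpha+s}\big(\|\xi\|_{\alpha+s-1}+W\|r\|_0\big).$$

*Step 3: The density.* The map $r\mapsto\partial^\nu(\rho r)-\rho\,\partial^\nu r$ is a differential operator of order at most $\alpha-1$ with smooth coefficients. It is therefore bounded from $H^{\alpha-s-1}$ to $H^{-s}$, and

$$\sum_{|\nu|\le\alpha}\langle\rho\,\partial^\nu r,\partial^\nu\xi\rangle_0\ge c\|\xi\|_{\alpha+s}^2-C\|\xi\|_{\alpha+s}\big(\|\xi\|_{\alpha+s-1}+W\|r\|_0+\|r\|_{\alpha-s-1}\big).$$

By (2) and $\|\xi\|_0\lesssim\|r\|_0$, we have $\|\xi\|_{\alpha+s-1}\le\epsilon\|\xi\|_{\alpha+s}+C_\epsilon\|r\|_0$ for every $\epsilon>0$. With small $\epsilon$ and Young's inequality, the right hand side is at least $-C(W^2\|r\|_0^2+\|r\|_{\alpha-s-1}^2)$. By (12), the integral of the left hand side over $\ell$ equals $-\dot S$. ∎

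### 4.4 Proof of the Theorem

*Upper bound.* Since $s\ge3$, both indices $\alpha-2s-1$ and $\alpha-s+1$ lie in $[0,\alpha-2]$. Thus (12) and Lemmas 4.1 to 4.3 provide all assumptions of Theorem 2.6. We obtain (5) and $[v]_s\le[v]_{\alpha-1}\le R+1$ on $[0,t^*)$, so that $t^*=\infty$.

As in (10), the function $[\dot v]_{\alpha-1}$ is integrable. Hence $v(t)$ has a limit $v_\infty$ in $\Theta^{\alpha-1}$. By continuity of $L$, we have $f_{v_\infty}=g$.

*Lower bound.* For $j\in\mathbb N$, let $\lambda_j=(1+4\pi^2j^2)^{1/2}$. Choose $g$ so that $r(0)$ is a constant vector times $\cos(2\pi jx_1)$ and $\|r(0)\|_\alpha=R$. Then

$$\|r(0)\|_0=R\lambda_j^{-\alpha},\qquad\|r(0)\|_{-s}=\lambda_j^{-s}\|r(0)\|_0 .$$

For large $j$ the pair is $\delta$-admissible, so that (13) holds at all times. By (12), we have $\|\dot r\|_s\lesssim[b]_s=(-\dot L)^{1/2}$, and hence $\|r(t)-r(0)\|_s\le C\sqrt t\,\|r(0)\|_0$. It follows that

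$$\langle r(t),r(0)\rangle_0\ge\|r(0)\|_0^2\big(1-C\sqrt t\,\lambda_j^{-s}\big).$$

Given a large $t$, take the smallest $j$ with $\lambda_j^s\ge2C\sqrt t$. Then $\|r(t)\|_0\ge\frac12R\lambda_j^{-\alpha}\gtrsim t^{-\alpha/(2s)}$. ∎

## 5 Proof of Theorem 2.3

In this section, constants may also depend on $\eta$, and $N$ is large. Set

$$\omega=N^{\frac1{2\alpha+d}},\qquad T=\omega^{2s},\qquad\kappa=\omega^{-\alpha}=\sqrt{\omega^d/N},\qquad\|\zeta\|_*^2=\|\zeta\|_0^2+T^{-1}\|\zeta\|_s^2 .$$

We have $N^{-1/2}\le\kappa$, $\omega^d\le T$ and $\kappa T\to0$. The claim is that $\|f_{u(T)}-g\|_0\lesssim\kappa$.

### 5.1 Sampling Estimates

We write

$$\langle\zeta,\zeta'\rangle_N=\frac1N\sum_i\zeta(X_i)\cdot\zeta'(X_i),\qquad Z(\zeta)=\frac1N\sum_i\varepsilon_i\cdot\zeta(X_i),$$

and $Q(\zeta,\zeta')=\langle\zeta,\zeta'\rangle_N-\langle\rho\zeta,\zeta'\rangle_0$.

**Lemma 5.1.** *With probability at least $1-\eta$, for all $\zeta,\zeta'\in H^s$ and $q\in H^{s-2}$,*

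$$|Z(\zeta)|\lesssim\kappa\|\zeta\|_*,\qquad|Z(q)|\lesssim N^{-1/2}\|q\|_{s-2},\qquad|Q(\zeta,\zeta')|\lesssim\kappa\,\omega^{d/2}\|\zeta\|_*\|\zeta'\|_*, \tag{16}$$

*and*

$$\|\zeta\|_N^2+T^{-1}\|\zeta\|_s^2\sim\|\zeta\|_*^2. \tag{17}$$

*Proof.* The norm $\|\cdot\|_*$ has Fourier weights $a_k=1+T^{-1}(1+4\pi^2|k|^2)^s$, which satisfy $\sum_ka_k^{-1}\lesssim\omega^d$. With $e_k(x)=e^{2\pi ik\cdot x}$, the variables

$$Z_k=\frac1N\sum_i\varepsilon_ie_k(X_i),\qquad Q_k=\frac1N\sum_ie_k(X_i)-\int e_k\rho\,dx$$

have second moments $\lesssim1/N$. By Cauchy–Schwarz, the squared norms of the three functionals in (16) are bounded by

$$\sum_k\frac{|Z_k|^2}{a_k},\qquad\sum_k\frac{|Z_k|^2}{(1+4\pi^2|k|^2)^{s-2}},\qquad\sum_{k,k'}\frac{|Q_{k+k'}|^2}{a_ka_{k'}} .$$

Since $s-2>d/2$, their expectations are $\lesssim\omega^d/N$, $\lesssim1/N$ and $\lesssim\omega^{2d}/N$, respectively. Markov's inequality gives (16). The bound for $Q$ implies (17), because $\kappa\omega^{d/2}\to0$ and $\rho\sim1$. ∎

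From now on, we work on this event.

### 5.2 Comparison with the Population Flow

Let $v(t)$ be the population flow and $r=f_v-g$. By (5),

$$\|r(t)\|_*\lesssim(1+t)^{-\frac{\alpha}{2s}},\qquad0\le t\le T. \tag{18}$$

Set $w=u-v$, $m=[w]_s$ and $\zeta=(Df_v)w$. As long as $m\le1$, the bound (13) and Lemma 7.3 give

$$f_u-f_v=\zeta+q_1,\qquad(Df_u)w=\zeta+q_2,\qquad\|\zeta\|_s\lesssim m,\qquad\|q_i\|_\infty\lesssim\|q_i\|_{s-2}\lesssim m^2. \tag{19}$$

**Lemma 5.2.** *We have $\displaystyle\sup_{t\le T}m(t)^2+\int_0^T\|\zeta\|_*^2\,dt\lesssim\kappa^2T$.*

*Proof.* Consider the largest initial interval of $[0,T]$ on which $m^2\le1/T$. There, the two gradient flows satisfy

$$\begin{aligned}
\frac12\frac d{dt}m^2&=-\langle r+\zeta+q_1,\zeta+q_2\rangle_N+Z(\zeta+q_2)+\langle\rho r,\zeta\rangle_0\\
&=-\langle\zeta+q_1,\zeta+q_2\rangle_N-Q(r,\zeta)+Z(\zeta)+Z(q_2)-\langle r,q_2\rangle_N .
\end{aligned}$$

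By (19) and (17), the first term in the last line is at most

$$-\tfrac12\|\zeta\|_N^2+Cm^4\le-c\|\zeta\|_*^2+CT^{-1}m^2 .$$

By (16), the next two terms are at most $C\kappa(1+\omega^{d/2}\|r\|_*)\|\zeta\|_*$. The last two are at most $C(T^{-1}+\|r\|_*)m^2$, where we use $N^{-1/2}\le1/T$. Young's inequality yields

$$\frac d{dt}m^2+c\|\zeta\|_*^2\lesssim\kappa^2\big(1+\omega^d\|r\|_*^2\big)+\big(T^{-1}+\|r\|_*\big)m^2 .$$

Since $\alpha>2s$, the bound (18) shows that $\|r\|_*$ and $\|r\|_*^2$ have integrals $\lesssim1$ on $[0,T]$. With $m(0)=0$ and $\omega^d\le T$, Gronwall's inequality proves the claimed bound on the interval under consideration.

Finally, $\kappa^2T=(\kappa T)^2/T$ and $\kappa T\to0$. For large $N$ we thus have $m^2\le1/(2T)$ on this interval, so it is all of $[0,T]$. ∎

### 5.3 Proof of the Theorem

Let $e=r+\zeta$, so that $f_u-g=e+q_1$. For $t\in[T/2,T]$, the bounds (18), (19) and Lemma 5.2 give

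$$\|r\|_*\lesssim\kappa,\qquad T^{-1}\|e\|_s^2\lesssim\kappa^2,\qquad\|q_1\|_{s-2}\lesssim\kappa^2T\le\kappa. \tag{20}$$

The integral bound in Lemma 5.2 also provides a time $t_1\in[T/2,T]$ with $\|e(t_1)\|_*\lesssim\kappa$. The function

$$F(t):=L_N(u(t))-\frac1{2N}\sum_i|\varepsilon_i|^2=\frac12\|e+q_1\|_N^2-Z(e+q_1)$$

is non-increasing. By (16), (17) and (20), we have $F(t_1)\lesssim\kappa^2$ and

$$F(T)\ge c\|e(T)\|_*^2-C\kappa\|e(T)\|_*-C\kappa^2 .$$

Hence $\|e(T)\|_*\lesssim\kappa$, and therefore $\|f_{u(T)}-g\|_0\le\|e(T)\|_0+\|q_1(T)\|_0\lesssim\kappa$. ∎

## 6 Proof of Theorem 2.5

In this section, $\|\cdot\|$ is the norm of $L^2([0,1];V)$, and constants depend only on the quantities listed in the theorem.

By (7), the fields grow at most linearly in $z$. The variational equations (28) show that $z_1$ and its first two derivatives with respect to $v$ are bounded on bounded sets, uniformly in $X$. Hence $\nabla L$ is Lipschitz on bounded sets, and the gradient flow exists for all times, as for (4).

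Define the adjoint state by

$$\partial_\ell p_\ell=-D_zv_\ell(X,z_\ell)^Tp_\ell,\qquad p_1=\nabla\psi(z_1,Y).$$

Then $\langle(\nabla L)_\ell,w\rangle_V=\mathbb E[p_\ell\cdot w(X,z_\ell)]$ for all $w\in V$. Fix $h\in V_0$ and set $\mathcal E=L(v)-\mathcal R(h)$.

### 6.1 A Global Gradient Inequality

**Lemma 6.1.** *If $L(v)\le L(v(0))$, $\mathcal E>0$ and $P\ge\max\{1,\|v\|\}$, then*

$$\|\nabla L(v)\|\ge c\,\mathcal E^2/P. \tag{21}$$

*Proof.* We test the gradient with the field $z-h(x)\in V$ and define

$$I(\ell):=\mathbb E\big[p_\ell\cdot(z_\ell-h(X))\big]\le C\|(\nabla L)_\ell\|_V. \tag{22}$$

Convexity of $\psi$ gives $I(1)\ge\mathcal E$. The equations for $z_\ell$ and $p_\ell$ imply

$$I'(\ell)=\mathbb E\Big[p_\ell\cdot\big(v_\ell-(D_zv_\ell)z_\ell+(D_zv_\ell)h(X)\big)\Big].$$

By (7), applied to $v_\ell$ and to $h$, we obtain $|I'(\ell)|\lesssim\|v_\ell\|_V\,\mathbb E|p_\ell|$.

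Let $a(\ell)=\int_\ell^1\|v_{\ell'}\|_V\,d\ell'\le\sqrt{1-\ell}\,P$. Gronwall's inequality gives $|p_\ell|\le e^{C_Va(\ell)}|p_1|$. A nonnegative function with $\beta$-Lipschitz gradient satisfies $|\nabla\psi|^2\le2\beta\psi$, so that $\mathbb E|p_1|^2\le2\beta L(v(0))$. Thus there is a constant $C_1\ge L(v(0))\ge\mathcal E$ with

$$I(\ell)\ge\mathcal E-C_1a(\ell)\qquad\text{whenever }a(\ell)\le1 .$$

Set $\lambda=(\mathcal E/(2C_1P))^2\le1$. On $[1-\lambda,1]$ we have $a(\ell)\le\mathcal E/(2C_1)\le1$, and hence $I(\ell)\ge\mathcal E/2$. With (22), we conclude that $\|\nabla L(v)\|\gtrsim\sqrt\lambda\,\mathcal E$, which is (21). ∎

### 6.2 Proof of the Theorem

Let $G(t)=\|\nabla L(v(t))\|$ and $P(t)=1+\|v(0)\|+\int_0^tG\,d\tau$, so that $P(t)\ge\max\{1,\|v(t)\|\}$. Fix $t\ge2$. We may assume that $\mathcal E(t)>0$. Since $\dot{\mathcal E}=-G^2$, Lemma 6.1 applies on all of $[0,t]$ and gives

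$$\frac{d}{d\tau}\frac1{\mathcal E}=\frac{G^2}{\mathcal E^2}\ge c\,\frac GP=c\,\frac d{d\tau}\log P,\qquad\frac d{d\tau}P^2=2PG\ge2c\,\mathcal E(t)^2 .$$

We integrate both inequalities and combine them:

$$\frac1{\mathcal E(t)}\ge\frac c2\log\Big(1+\frac{2c\,t\,\mathcal E(t)^2}{P(0)^2}\Big). \tag{23}$$

Either $\mathcal E(t)\le t^{-1/4}$, or the right hand side of (23) is $\gtrsim\log t$. In both cases $\mathcal E(t)\lesssim1/\log t$.

For the last claim, $\mathcal R$ is continuous on $L^2$, so that its infima over $V_0$ and over $L^2$ agree. For measurable $h$ with $\mathcal R(h)<\infty$, dominated convergence gives $\mathcal R(h1_{|h|\le j})\to\mathcal R(h)$ as $j\to\infty$. Hence the infimum over $V_0$ is the Bayes risk. The Bayes risk is also a lower bound for $L$, because $z_1$ is a function of $X$. ∎

## 7 Auxiliary Results

### 7.1 Sobolev Inequalities

We use the following Gagliardo–Nirenberg and Moser estimates [19, Chapter 13, §3]. For integers $k\ge1$, $0\le j\le k$ and $|\nu|\le k$,

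$$\|D^ju\|_{L^{2k/j}}\lesssim\|u\|_\infty^{1-j/k}\|u\|_k^{j/k}, \tag{24}$$

$$\|\partial^\nu(wu)-w\,\partial^\nu u\|_0\lesssim\|w\|_{C^1}\|u\|_{k-1}+\|w\|_k\|u\|_\infty, \tag{25}$$

$$\|F(u)\|_k\lesssim1+\|u\|_k. \tag{26}$$

In (26), $u$ takes values in a fixed compact set, $F$ is smooth near that set, and the constant depends on both.

For $k>d/2$, the space $H^k$ is an algebra. Multiplication by one of its elements is thus bounded on $H^0$ and $H^k$, and by interpolation on every $H^a$ with $0\le a\le k$.

**Lemma 7.1.** *Let $\varphi$ be a smooth diffeomorphism with $\varphi-\mathrm{id}$ periodic, let $u$ be smooth and periodic, and let $k\ge1$. Then*

$$\|u\circ\varphi\|_k\le C\big(\|u\|_k+\|u\|_{C^1}\|D\varphi\|_{k-1}\big),$$

*where $C$ depends only on $d$, $k$ and upper bounds for $\|D\varphi\|_\infty$ and $\|(D\varphi)^{-1}\|_\infty$.*

*Proof.* By a change of variables, composition with $\varphi$ is bounded on every $L^p$. This settles the $L^2$ part of the norm and the case $k=1$.

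For $k\ge2$, a derivative of order $k$ is a sum of products

$$\big((D^{j_0}Du)\circ\varphi\big)\,D^{j_1}D\varphi\cdots D^{j_p}D\varphi,\qquad j_0+\dots+j_p=k-1 .$$

We apply Hölder's inequality with exponents $2(k-1)/j_i$, followed by (24). With $\theta=j_0/(k-1)$, each product has $L^2$ norm at most $C\|u\|_k^\theta(\|u\|_{C^1}\|D\varphi\|_{k-1})^{1-\theta}$. Young's inequality completes the proof. ∎

### 7.2 Flows

Sobolev regularity of flows is classical, see e.g. [4]. We include proofs because Lemma 4.3 needs a bound that is linear in the top norm.

**Lemma 7.2.** *Let $k\ge s$ be an integer and $[v]_s\le R'$. With constants that depend only on $d,s,k,R'$, the matrices $D\varphi_\ell$ and $(D\varphi_\ell)^{-1}$ are uniformly bounded and*

$$\|\varphi_\ell-\mathrm{id}\|_k\le C(1+[v]_k). \tag{27}$$

*If also $[v]_k\le R'$, then composition with $\varphi_\ell^{\pm1}$ is bounded on $H^a$ for $0\le a\le k$, and $A_\ell$, $A_\ell^{-1}$, $A_\ell^*$ are bounded on $H^a$ for $0\le a\le k-1$.*

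*Proof.* Since $\int_0^1\|v_\ell\|_{C^2}\,d\ell\le CR'$, Gronwall's inequality bounds $D\varphi_\ell$, $(D\varphi_\ell)^{-1}$ and $D^2\varphi_\ell$ uniformly.

For the bounds on flows and compositions, we may assume that $v$ is smooth in space. Indeed, the flows of its Fourier truncations and their inverses converge uniformly, and Sobolev norms are lower semicontinuous. Lemma 7.1 gives

$$\|\varphi_\ell-\mathrm{id}\|_k\le C\int_0^\ell\Big(\|v_{\ell'}\|_k+\|v_{\ell'}\|_{C^1}\big(1+\|\varphi_{\ell'}-\mathrm{id}\|_k\big)\Big)\,d\ell' ,$$

and (27) follows from Gronwall's inequality.

Now let $[v]_k\le R'$. By (26), the matrix $(D\varphi_\ell)^{-1}$ is bounded in $H^{k-1}$. We apply Lemma 7.1 to $D(\varphi_\ell^{-1})=(D\varphi_\ell)^{-1}\circ\varphi_\ell^{-1}$ and obtain

$$\|D(\varphi_\ell^{-1})\|_j\le C\big(1+\|D(\varphi_\ell^{-1})\|_{j-1}\big),\qquad 1\le j\le k-1 .$$

By induction, $D(\varphi_\ell^{-1})$ is bounded in $H^{k-1}$. Thus composition with $\varphi_\ell^{\pm1}$ is bounded on $H^k$ by Lemma 7.1. It is also bounded on $H^0$, and by interpolation on all spaces in between.

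Finally,

$$A_\ell^{-1}\zeta=(M_\ell^{-1}\zeta)\circ\varphi_\ell^{-1},\qquad A_\ell^*\zeta=\Big(\frac{M_\ell^T\zeta}{\det D\varphi_\ell}\Big)\circ\varphi_\ell^{-1}.$$

By (26), the multipliers in these formulas and in (11) are bounded in $H^{k-1}$. Since $k-1>d/2$, this proves the last claim. ∎

**Lemma 7.3.** *The derivative of $v\mapsto f_v$ is given by (11). On every ball in $\Theta^s$, with constants depending on its radius,*

$$\|f_{v+w}-f_v-(Df_v)w\|_{s-2}\lesssim[w]_s^2,\qquad\|(Df_{v+w}-Df_v)w'\|_{s-2}\lesssim[w]_s[w']_s .$$

*Proof.* Since $H^s\subset C^2$, the value $\varphi_\ell(x)$ is a $C^2$ function of $v$ on every finite dimensional affine subspace of $\Theta^s$. Its first and second derivatives $y_\ell$ and $q_\ell$ in direction $w$ vanish at $\ell=0$ and solve

$$\begin{aligned}
\partial_\ell y&=(Dv\circ\varphi)\,y+w\circ\varphi,\\
\partial_\ell q&=(Dv\circ\varphi)\,q+2(Dw\circ\varphi)\,y+(D^2v\circ\varphi)[y,y].
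\end{aligned} \tag{28}$$

The first equation has the fundamental matrix $D\varphi_\ell$, which gives (11).

The space $H^{s-2}$ is an algebra, and composition with $\varphi_\ell$ is bounded on it by Lemma 7.2. Thus Gronwall's inequality yields $\|y_\ell\|_{s-2}\lesssim[w]_s$ and $\|q_\ell\|_{s-2}\lesssim[w]_s^2$. Polarization bounds the mixed second derivatives, and both claims follow from Taylor's formula. ∎

### 7.3 Finite Depth

*Proof of Corollary 2.4.* Sections 4 and 5 use the network only through Lemmas 7.2 and 7.3 on the ball $[v]_s\le R+2$, and through the form (11) of the derivative. We check these for $n$ layers, with integrals over $\ell$ replaced by averages over $j$.

On this ball, $\|Dv_j\|_\infty/n\le C/\sqrt n\le\frac12$ for $n\ge n_0$. Hence every layer is a diffeomorphism, and

$$\|(D\varphi_j)^{\pm1}\|_\infty\le\exp\Big(\frac2n\sum_i\|Dv_i\|_\infty\Big)\le C .$$

The equations (28) become their explicit Euler recursions. They give (11) with

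$$A_j\zeta=M_j\,(\zeta\circ\varphi_j),\qquad M_j=D\varphi_n(D\varphi_{j+1})^{-1}.$$

The proofs of Lemmas 7.2 and 7.3 now apply with the discrete Gronwall inequality, whose constants do not depend on $n$. The coefficients in Lemma 4.3 involve $\varphi_j$, $\varphi_{j+1}$ and $\varphi_n$, all of which satisfy (27), so that (15) is unchanged. ∎
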